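\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\av}{\operatorname{av}}
\newcommand{\ty}{\widetilde y}

\title{Limited-Memory MultiLRSGA with Mini-Batch Secant Pairs:\\
A Stability Threshold and Lower Complexity Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Foglia, Pisani and Colao proved that LM--MultiLRSGA with exact gradients converges near a coercive Nash equilibrium for all sufficiently small stepsizes $\eta$ and correction weights $\tau$. For training they use a variant, left unanalyzed, that smooths differences of mini-batch gradients by a moving average. We show that their theorem fails for this variant when consecutive batches are independent, and we determine what replaces it.

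We consider strongly monotone, $L$-Lipschitz games with condition number $\kappa$ above an absolute constant, and unbiased noise of relative size $\varrho\le1/4$. For small $\eta$ and $\tau$, we find the critical ratio $\tau/\eta$, up to absolute constants, as a function of $\kappa$, $\varrho$, the memory length and the averaging parameter. Below it, the method converges linearly on every such game. Above it, the method diverges almost surely on a game with two scalar players and two mini-batches.

For fixed memory length and $\tau\le1/L$, every choice of constant parameters needs $\Omega(\kappa+\varrho^4\kappa^2)$ iterations per digit of accuracy in the worst case, and this is tight on our family of examples. If the noise level and the averaging parameter are also fixed, the bound $\Omega(\kappa^2)$ holds for every $\tau$. This is the order achieved with no correction at all. On the same family, for small noise, same-batch differences achieve $O(\kappa)$.
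\end{abstract}

\section{Introduction}

When a learning problem has several losses, one can give each loss its own block of the parameter vector $\theta=(\theta_1,\dots,\theta_h)\in\mathbb R^d$ and look for a Nash equilibrium of the game
\begin{equation}\label{eq:game}
\min_{\theta_i} f_i(\theta_1,\dots,\theta_h),\qquad i=1,\dots,h .
\end{equation}
The main obstacle is rotation of the game gradient $F=(\nabla_{\theta_1}f_1,\dots,\nabla_{\theta_h}f_h)$. On strongly monotone games with condition number $\kappa$, the gradient method needs order $\kappa^2$ iterations per digit in the worst case, while the extragradient method needs order $\kappa$ \cite{azizian}. SGA \cite{sga} counteracts rotation with the antisymmetric part of the Jacobian of $F$. LRSGA \cite{lrsga} and MultiLRSGA \cite{multi} estimate this part by Broyden updates. LM--LRSGA \cite{lm} and LM--MultiLRSGA \cite{source} keep only a short window of secant pairs.

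Theorem~1 of Foglia, Pisani and Colao \cite{source} gives local linear convergence of LM--MultiLRSGA on a whole rectangle $0<\eta<\bar\eta$, $0<\tau<\bar\tau$ of stepsizes and correction weights. It assumes exact gradients and explicitly leaves out the exponential moving average (EMA) variant used in training. That variant was proposed in \cite{lm} as a way to handle mini-batch noise without evaluating any batch twice. The role of the memory length and the shape of the admissible stepsize region are named in \cite{source} as open directions. We address both for the EMA variant.

\paragraph{Main Contributions.}
We work with unbiased noise of size at most $\varrho\|F\|$, where $\varrho\le1/4$. This relative noise model \cite{polyak} is favorable to the algorithm, since the noise vanishes at the equilibrium.

Our first result, Theorem~\ref{thm:wedge}, shows that near $\eta=\tau=0$ the worst-case admissible region is a wedge rather than a rectangle. It determines the slope of the wedge up to absolute constants once $\kappa$ exceeds an absolute constant. The slope decreases as the memory grows. The convergence half is global and holds for nonlinear games with any number of players. The divergence half uses only two scalar players and two mini-batches.

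Our second result, Theorem~\ref{thm:rate}, limits what the correction can gain. For fixed memory length and $\tau\le1/L$, where $L$ is the Lipschitz constant of $F$, the best worst-case number of iterations per digit on our examples has order $\kappa+\varrho^4\kappa^2$. This allows the EMA parameter to be tuned. For a fixed EMA parameter, the restriction on $\tau$ can be dropped, and noise of relative size $C\kappa^{-1/4}$ already forces order $\kappa^2$.

It is well known that gradient differences across batches give poor curvature estimates. The standard remedies are a common batch \cite{schraudolph} or overlapping batches \cite{berahas}, and both are discussed in \cite{lm}. See \cite{menickelly} for a quasi-Newton method without common samples. The closest counterexamples we know concern other algorithms: Adam, whose preconditioner is correlated with the gradient \cite{reddi}, and the stochastic extragradient method on bilinear games \cite{chavdarova}. Our examples also exploit a correlation, here between stored secant pairs and the projectors of the Broyden recursion. We know of no earlier convergence theorem or lower bound for the stochastic EMA variant.

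Section~\ref{sec:method} specifies the method, Section~\ref{sec:results} states the results, and Section~\ref{sec:conclusion} lists what remains open. All proofs are in the appendices.

\section{Method}\label{sec:method}

We place the equilibrium at the origin and assume that $F$ is $L$-Lipschitz on $\mathbb R^d$, with
\begin{equation}\label{eq:class}
F(0)=0,\qquad \langle F(\theta),\theta\rangle\ge\mu\|\theta\|^2\quad\text{for all }\theta,\qquad \mu>0,\qquad \kappa:=L/\mu .
\end{equation}
This covers $\mu$-strongly monotone games. Norms are Euclidean or spectral. Write $F_k=F(\theta^k)$. At iteration $k$ the method receives one estimate $G_k=F_k+\xi_k$, where
\begin{equation}\label{eq:noise}
\E[\xi_k\mid \xi_0,\dots,\xi_{k-1}]=0,\qquad \|\xi_k\|\le\varrho\|F_k\|,\qquad 0<\varrho\le\tfrac14 .
\end{equation}

\subsection{Stochastic iteration: LM--MultiLRSGA with EMA}

Fix $\eta>0$, $\tau\ge0$, $\beta\in[0,1)$ and a memory length $\ell\ge1$. Put $m=\ell+1$ and $b=1-\beta$. For a $d\times d$ matrix $M$, let $\cP(M)$ be $\frac12(M-M^\top)$ with its $h$ diagonal blocks set to zero, so that $\|\cP(M)\|\le2\|M\|$. From a deterministic $\theta^0$, the iteration is
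\begin{align}
s_k:=\theta^{k+1}-\theta^k&=-\eta\bigl(I-\tau\cP(M_k)\bigr)G_k,\label{eq:step}\\
\ty_t&=\beta\ty_{t-1}+b\,y_t,\qquad y_t=G_{t+1}-G_t,\label{eq:ema}\\
M_k&=\sum_{t=\max(0,k-m)}^{k-1}\frac{\ty_t}{\|s_t\|}\,e_t^\top V_{t+1}\cdots V_{k-1},\label{eq:M}
\end{align}
with $e_t=s_t/\|s_t\|$ and $V_t=I-e_te_t^\top$. The matrix $M_k$ stacks the playerwise matrices of \cite[Appendix~A]{source}. The oldest term in \eqref{eq:M} comes from their rank-one base matrix. The start-up is not specified there. We begin with empty memory, so $M_0=0$ and $\ty_{-1}=0$. A step vanishes only at the equilibrium, where the method stops.

\subsection{Noise in the correction: the bias parameter}

The results are expressed through
\begin{equation}\label{eq:B}
\Lambda:=\frac{(1-\beta)\tau}{\eta},\qquad u:=\varrho\sqrt{\ell+1},\qquad
\cB:=\min\{1,\Lambda u\}\cdot\min\{1,(1+\Lambda)u\}.
\end{equation}
Informally, the noise in $\ty_t$ has size $b\varrho\|F_t\|$, while $\|s_t\|\approx\eta\|F_t\|$. Each secant quotient in $\tau M_k$ therefore carries noise of size $\Lambda\varrho$, which does not shrink when $\eta$ and $\tau$ shrink together. Its first-order effect telescopes. However, the batch that perturbs $\ty_{t-1}$ also turns the next step, and hence the projector $V_t$, by an angle of about $(1+\Lambda)\varrho$. The product of the two effects can have a nonzero mean, and every stored pair contributes with the same sign. This gives a spurious skew term of size $m\varrho^2\Lambda(1+\Lambda)$. The parameter $\cB$ is this quantity with saturation taken into account.

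\section{Results on stochastic strongly monotone games}\label{sec:results}

\subsection{Problem setting}

Our examples have two scalar players, and we identify $(\theta_1,\theta_2)$ with $\theta_1+\ii\theta_2\in\mathbb C$. A \emph{planar game} is given by $H,\zeta\in\mathbb C$ with
\[
\Re H\ge\mu,\qquad |H|\le L,\qquad |\zeta|\le\varrho .
\]
It has two mini-batches $\sigma=\pm1$. With $H_\sigma=(1+\sigma\zeta)H$, their losses are
\[
f_1^\sigma=\tfrac12(\Re H_\sigma)\theta_1^2-(\Im H_\sigma)\theta_1\theta_2,\qquad
f_2^\sigma=\tfrac12(\Re H_\sigma)\theta_2^2+(\Im H_\sigma)\theta_1\theta_2 .
\]
The batches $\sigma_0,\sigma_1,\dots$ are independent and uniform. Thus $F(\theta)=H\theta$ and $G_k=(1+\sigma_k\zeta)F_k$, and \eqref{eq:class}--\eqref{eq:noise} hold.

\subsection{Result 1: the stability threshold}

\begin{theorem}[Stability threshold]\label{thm:wedge}
There are absolute constants $0<c_0<1<C_0$ with the following property. Suppose that
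\begin{equation}\label{eq:small}
(\ell+1)(\eta+\tau)\le c_0\,\mu/L^2,\qquad \eta L\le c_0(1-\beta).
\end{equation}
\begin{enumerate}
\item[(a)] If $\kappa\cB\le c_0$, then for all $h$ and $d$, every game and noise satisfying \eqref{eq:class}--\eqref{eq:noise}, and every $\theta^0$,
\[
\E\|\theta^k\|^2\le2(1-\eta\mu)^k\|\theta^0\|^2,\qquad k\ge0 .
\]
\item[(b)] If $\kappa\cB\ge C_0$, there is a planar game, depending only on $\mu,\ell,\varrho,\Lambda$, on which for every $\theta^0\ne0$
\[
\liminf_{k\to\infty}\tfrac1k\log\|\theta^k\|\ge\eta\mu\qquad\text{almost surely.}
\]
\end{enumerate}
\end{theorem}

For $\kappa\ge C_0$, solving $\kappa\cB\asymp1$ gives the critical ratio up to absolute constants:
\[
\Bigl(\frac\tau\eta\Bigr)_{\rm crit}\asymp\frac1{1-\beta}\times
\begin{cases}
1/(u\sqrt\kappa), & u\le\kappa^{-1/2},\\
1/(u^2\kappa), & \kappa^{-1/2}\le u\le1,\\
1/(u\kappa), & u\ge1 .
\end{cases}
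\]
Memory and noise enter only through $u=\varrho\sqrt{\ell+1}$, so quadrupling the number of stored pairs acts like doubling the noise. Averaging acts like replacing $\tau$ by $(1-\beta)\tau$. For fixed $\ell,\beta,\varrho$, every fixed positive ratio fails on some sufficiently ill-conditioned game, however small $\eta$ is. This includes the ratio $\tau=\eta/10$ used in \cite{source}. It is a worst-case statement and makes no claim about the experiments reported there.

\begin{corollary}[No admissible rectangle]\label{cor:rect}
For every $\ell\ge1$, $\beta\in[0,1)$ and $\varrho\in(0,\frac14]$, there is a planar game with $\kappa=C_0$ such that:
\begin{enumerate}
\item[(i)] both mini-batch games are $\mu/2$-strongly monotone and have the same equilibrium;
\item[(ii)] every rectangle $(0,\bar\eta)\times(0,\bar\tau)$ contains a pair $(\eta,\tau)$ for which the iterates diverge almost surely from every $\theta^0\ne0$.
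\end{enumerate}
\end{corollary}

By (i), the uncorrected method with a small stepsize converges on this game for every order of the batches. The divergence is therefore caused by the correction.

\subsection{Result 2: the best achievable rate}

We now drop \eqref{eq:small}. Let $\cR(\eta,\tau,\beta)$ be the supremum of the real numbers $r$ such that, on every planar game and from every $\theta^0\neq0$,
\[
\limsup_{k\to\infty}\tfrac1k\log\|\theta^k\|\le-r\qquad\text{almost surely.}
\]
When $\cR>0$, the number $1/\cR$ is the worst-case asymptotic number of iterations needed to reduce the error by a factor $e$.

\begin{theorem}[Optimal rate]\label{thm:rate}
For every $\ell\ge1$ there is $C=C(\ell)$ such that the following hold for all $\kappa\ge4$ and $\varrho\in(0,\frac14]$.
\begin{enumerate}
\item[(a)] With the supremum taken over $\eta>0$, $0\le\tau\le1/L$ and $0\le\beta<1$,
\[
\frac{1}{C(\kappa+\varrho^4\kappa^2)}\le\sup\cR(\eta,\tau,\beta)\le\frac{C}{\kappa+\varrho^4\kappa^2}.
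\]
\item[(b)] If $(1-\beta)\varrho^2\ge C\kappa^{-1/2}$, then
\[
\frac1{4\kappa^2}\le\sup_{\eta>0}\cR(\eta,0,\beta)\le\sup_{\eta>0,\ \tau\ge0}\cR(\eta,\tau,\beta)\le\frac{C}{(1-\beta)\kappa^2}.
\]
\item[(c)] Suppose that $\varrho\le1/C$ and that $y_t$ is replaced by the same-batch difference $H_{\sigma_t}(\theta^{t+1}-\theta^t)$. Then $\cR(\eta,\tau,0)\ge1/(C\kappa)$ for some $\eta>0$ and $\tau\le1/L$.
\end{enumerate}
\end{theorem}

The upper bounds on $\cR$ carry over to any class of games that contains the planar ones. Parts (a) and (c) show that, at a small fixed noise level and with $\tau\le1/L$, no choice of EMA parameter can replace the second evaluation of each batch. Omitting that evaluation costs a factor of order $\kappa$ in iterations.

\section{Conclusion}\label{sec:conclusion}

With independent mini-batches, the skew correction of LM--MultiLRSGA acquires a bias that accumulates over the memory window. Under relative noise and for small steps, this bias determines the worst-case admissible ratio $\tau/\eta$. For fixed noise level, memory length and EMA parameter, it also prevents any improvement on the order $\kappa^2$ of the uncorrected method.

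Some cases remain open. Theorem~\ref{thm:rate} does not give the order $\kappa^2$ when $\beta\to1$ and $\tau L\to\infty$ together. The positive rates in its parts (a) and (c) are proved only for planar games. We have not treated time-varying parameters or sampling without replacement.

\begin{thebibliography}{99}
\bibitem{azizian} W.~Azizian, I.~Mitliagkas, S.~Lacoste-Julien and G.~Gidel. A tight and unified analysis of gradient-based methods for a whole spectrum of games. arXiv:1906.05945, 2019.
\bibitem{sga} D.~Balduzzi, S.~Racani\`ere, J.~Martens, J.~Foerster, K.~Tuyls and T.~Graepel. The mechanics of $n$-player differentiable games. \emph{ICML}, 2018.
\bibitem{berahas} A.~S. Berahas, J.~Nocedal and M.~Tak\'a\v{c}. A multi-batch L-BFGS method for machine learning. \emph{NeurIPS}, 2016.
\bibitem{chavdarova} T.~Chavdarova, G.~Gidel, F.~Fleuret and S.~Lacoste-Julien. Reducing noise in GAN training with variance reduced extragradient. \emph{NeurIPS}, 2019.
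\bibitem{multi} K.~R. Foglia, V.~Colao and A.~Borz\`i. MultiLRSGA: A method for multi-player differentiable games. arXiv:2605.03263, 2026.
\bibitem{lm} K.~R. Foglia, F.~S. Pisani and V.~Colao. Limited memory LRSGA optimizer to competitive optimization. arXiv:2510.26983, 2025.
\bibitem{source} K.~R. Foglia, F.~S. Pisani and V.~Colao. Nash-bargaining HalpernSGD via limited-memory MultiLRSGA: A two-phase optimizer for multi-objective learning. arXiv:2609.03616, 2026.
\bibitem{kushner} H.~J. Kushner and G.~G. Yin. \emph{Stochastic Approximation and Recursive Algorithms and Applications}. Springer, 2003.
\bibitem{menickelly} M.~Menickelly, S.~M. Wild and M.~Xie. A stochastic quasi-Newton method in the absence of common random numbers. arXiv:2302.09128, 2023.
\bibitem{polyak} B.~T. Polyak. \emph{Introduction to Optimization}. Optimization Software, 1987.
\bibitem{reddi} S.~J. Reddi, S.~Kale and S.~Kumar. On the convergence of Adam and beyond. \emph{ICLR}, 2018.
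\bibitem{schraudolph} N.~N. Schraudolph, J.~Yu and S.~G\"unter. A stochastic quasi-Newton method for online convex optimization. \emph{AISTATS}, 2007.
\bibitem{lrsga} N.~Vater, K.~R. Foglia, V.~Colao and A.~Borz\`i. A low-rank symplectic gradient adjustment method for computing Nash equilibria. arXiv:2510.25716, 2025.
\end{thebibliography}

\appendix

\section{Stochastic LM--MultiLRSGA: convergence below the threshold}\label{app:conv}

In Appendices~\ref{app:conv} and~\ref{app:div}, the constants in $O(\cdot)$ are absolute, and the estimates hold on every sample path, uniformly in time. For a sequence $(v_k)_{k\ge0}$, put $\bar v_{-1}=v_0$ and $\bar v_k=\beta\bar v_{k-1}+bv_k$. Summation by parts gives
\begin{equation}\label{eq:parts}
\sum_{t=0}^k\beta^{k-t}(v_{t+1}-v_t)=v_{k+1}-\bar v_k,
\qquad\text{so}\qquad
\ty_k=b(G_{k+1}-\bar G_k)=\bar G_{k+1}-\bar G_k .
\end{equation}
We often use $\beta\le(1-b/2)^2$.

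\paragraph{Estimates for the secant matrices.}
The first lemma rests on the Pythagorean identity for successive projections, familiar from the Kaczmarz method. It holds for arbitrary vectors $\ty_t$ in \eqref{eq:M}. Put $\chi_0=0$ and $\chi_t=\|e_t-e_{t-1}\|$.

\begin{lemma}[Size and variation of $M_k$]\label{lem:M}
Let $k\ge1$ and $\|\ty_t\|\le Y\|s_t\|$ for $t<k$. Then
\begin{gather*}
\|M_k\|\le Y\sqrt m,\qquad \|M_k-M_{k-1}\|\le3Y+Y\sqrt m\,\chi_{k-1},\\
\Bigl\|M_k-\frac{\ty_{k-1}s_{k-1}^\top}{\|s_{k-1}\|^2}\Bigr\|\le Y\min\Bigl\{\sqrt m,\ m\max_{t<k}\chi_t\Bigr\}.
\end{gather*}
\end{lemma}

\begin{proof}
Given $v$, let $v_t=V_{t+1}\cdots V_{k-1}v$. Then $\|v_{t-1}\|^2=\|v_t\|^2-\langle e_t,v_t\rangle^2$, so $\sum_t\langle e_t,v_t\rangle^2\le\|v\|^2$. By Cauchy--Schwarz, every partial sum in \eqref{eq:M} has norm at most $Y\sqrt m$. Also, the term with index $t\le k-2$ has norm at most $Y\|V_{t+1}e_t\|\le Y\chi_{t+1}$. This proves the first and third bounds.

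The matrix $M_k-M_{k-1}V_{k-1}$ consists of the newest term and at most one discarded term, so its norm is at most $2Y$. This settles $k=1$. For $k\ge2$ we have $M_{k-1}e_{k-2}=\ty_{k-2}/\|s_{k-2}\|$, and hence
\[
\|M_{k-1}-M_{k-1}V_{k-1}\|=\|M_{k-1}e_{k-1}\|\le Y+Y\sqrt m\,\chi_{k-1}.\qedhere
\]
\end{proof}

\paragraph{Global convergence.}
We isolate the telescoping part of the correction and absorb it into the iterate, as in the perturbed Lyapunov function method \cite{kushner}.

\begin{proof}[Proof of Theorem~\ref{thm:wedge}(a)]
Assume $\theta^0\ne0$ and set $r=10(\Lambda\varrho+\tau L)$. Since $\min\{1,\Lambda u\}^2\le\cB\le c_0$, we have $\Lambda u\le\sqrt{c_0}$ and $r\sqrt m=O(\sqrt{c_0})$. We take $c_0$ sufficiently small throughout.

\emph{Step 1: $\tau\|\ty_k\|\le r\|s_k\|$ for all $k$.}
Suppose this holds for all indices below $k$. For $t\le k$, Lemma~\ref{lem:M} gives $\tau\|M_t\|\le r\sqrt m$. Therefore
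\begin{equation}\label{eq:near}
\|s_t+\eta F_t\|\le\eta(\varrho+3r\sqrt m)\|F_t\|\le\tfrac\eta2\|F_t\|,\qquad
\|F_{t+1}-F_t\|\le2\eta L\|F_t\|\le\tfrac b2\|F_t\|.
\end{equation}
In particular no step vanishes, and $\beta^{k-t}\|F_t\|\le(1-b/2)^{k-t}\|F_k\|$. It follows that
\[
b\sum_{t=0}^k\beta^{k-t}\|F_t\|\le2\|F_k\|,\qquad \|\bar\xi_k\|\le3\varrho\|F_k\|,\qquad \|\bar G_k\|\le4\|F_k\|.
\]
By \eqref{eq:parts}, $\ty_k=b\sum_{t\le k}\beta^{k-t}(F_{t+1}-F_t)+b(\xi_{k+1}-\bar\xi_k)$. Thus $\|\ty_k\|\le(4\eta L+5b\varrho)\|F_k\|$. Since $\|s_k\|\ge\eta\|F_k\|/2$, the induction closes.

\emph{Step 2: consecutive directions.}
We have
\[
s_k-s_{k-1}=-\eta\bigl(I-\tau\cP(M_k)\bigr)(G_k-G_{k-1})+\eta\tau\cP(M_k-M_{k-1})G_{k-1}.
\]
Lemma~\ref{lem:M} and \eqref{eq:near} give
\[
\chi_k\le2\|s_k-s_{k-1}\|/\|s_{k-1}\|\le O(\varrho+r+\eta L)+O(r\sqrt m)\chi_{k-1}.
\]
The last coefficient is at most $1/2$, so $\chi_k=O(\varrho+r+\eta L)$ for all $k$.

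\emph{Step 3: the leading part of the correction.}
Let $\widehat F_k=F_k/\|F_k\|$ and $\psi=\min\{1,\sqrt m(\varrho+r+\eta L)\}$. By \eqref{eq:near},
\[
G_k=\|F_k\|\bigl(\widehat F_k+O(\psi)\bigr),\qquad
\frac{s_{k-1}}{\|s_{k-1}\|^2}=-\frac{\widehat F_k+O(\psi)}{\eta\|F_k\|}.
\]
Define the linear map $T_kv=\cP(v\widehat F_k^\top)\widehat F_k$. Step~1 and the third bound of Lemma~\ref{lem:M} yield
\begin{equation}\label{eq:lead}
s_k=-\eta G_k-\tau T_k\ty_{k-1}+O\bigl(\eta r\sqrt m\,\psi\|F_k\|\bigr).
\end{equation}
This also holds for $k=0$. Now $r\sqrt m=10(\Lambda u+\sqrt m\,\tau L)$, with $\Lambda u\le1$, and
\[
\psi\le10\min\{1,(1+\Lambda)u\}+10\sqrt m(\eta+\tau)L .
\]
Together with $\psi\le1$, this gives $r\sqrt m\,\psi=O(\cB+\sqrt m(\eta+\tau)L)=O(c_0/\kappa)$.

\emph{Step 4: contraction.}
Put $\vartheta_k=\theta^k+\tau T_k\bar G_{k-1}$. We have $\|T_k\|\le2$, $\|T_{k+1}-T_k\|=O(\eta L)$ and $\|F_k\|\le L\|\theta^k\|$. Hence \eqref{eq:small}, \eqref{eq:parts} and \eqref{eq:lead} give
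\[
\|\vartheta_k-\theta^k\|=O(c_0\|\theta^k\|/\kappa),\qquad
\vartheta_{k+1}=\vartheta_k-\eta G_k+O(c_0\eta\mu\|\theta^k\|).
\]
Squaring, and using $\eta L^2\le c_0\mu$, we obtain
\[
\|\vartheta_{k+1}\|^2\le\|\vartheta_k\|^2-2\eta\langle\theta^k,G_k\rangle+O(c_0\eta\mu\|\theta^k\|^2).
\]
By \eqref{eq:class}--\eqref{eq:noise}, $\E\langle\theta^k,G_k\rangle\ge\mu\E\|\theta^k\|^2$. Since $\|\vartheta_k\|=(1+O(c_0))\|\theta^k\|$, we conclude that $\E\|\vartheta_{k+1}\|^2\le(1-\eta\mu)\E\|\vartheta_k\|^2$. The claim follows.
\end{proof}

\section{Planar games: divergence above the threshold}\label{app:div}

\paragraph{An exact formula for the correction.}
On a planar game, $-\tau\cP(M_k)$ is multiplication by $\ii x_k$ for a real number $x_k$, with $x_0=0$. Put $g_k=1+\sigma_k\zeta$. Then
\begin{gather}
s_k=-\eta(1+\ii x_k)g_kF_k,\qquad
z_k:=\frac{\theta^{k+1}}{\theta^k}=1-\eta H(1+\ii x_k)g_k,\label{eq:z}\\
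\frac{s_k}{s_{k-1}}=\frac{g_k}{g_{k-1}}\cdot\frac{1+\ii x_k}{1+\ii x_{k-1}}\cdot z_{k-1}.\label{eq:ratio}
\end{gather}
When $\Im H>0$, a negative $x_k$ damps the iterates and a positive $x_k$ pushes them outward. For $t\ge1$ define
\[
\Delta_t=\arg(s_t/s_{t-1}),\qquad w_t=-\frac{\tau\ty_{t-1}}{2s_{t-1}} .
\]
For $k\ge1$ and any complex sequence $v=(v_t)$, consider the real-linear functional
\begin{equation}\label{eq:X}
X_k(v)=\Im v_k+\sum_{t=\max(1,k-\ell)}^{k-1}\sin\Delta_t\Bigl(\prod_{j=t+1}^{k-1}\cos\Delta_j\Bigr)\Re\Bigl(v_t\frac{e_{t-1}}{e_{k-1}}\Bigr).
\end{equation}

\begin{lemma}[Planar correction]\label{lem:X}
For $k\ge1$ we have $x_k=X_k(w)$. Moreover, $|X_k(v)|\le\min\{m,2\sqrt m\}\max_t|v_t|$, with the maximum over the indices occurring in \eqref{eq:X}. If $v_t\equiv v$ is constant, then $|X_k(v)-2\Im v|\le|v|$.
\end{lemma}

\begin{proof}
For $p,q\in\mathbb R^2=\mathbb C$, the matrix $\cP(pq^\top)$ is multiplication by $\frac\ii2\Im(pq^*)$, where $q^*$ is the conjugate of $q$. Since $V_t$ projects onto the line through $\ii e_t$,
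\[
V_te_{t-1}=-(\sin\Delta_t)\,\ii e_t,\qquad V_j(\ii e_{j-1})=(\cos\Delta_j)\,\ii e_j .
\]
Let $M(v)$ be the matrix \eqref{eq:M} with $\ty_t$ replaced by $2v_{t+1}s_t$. Applying these identities term by term shows that $\cP(M(v))=\ii X_k(v)$. Since $M(w)=-\tau M_k$, the first claim follows. The bound with $m$ is clear from \eqref{eq:X}. The bound with $2\sqrt m$ follows from Lemma~\ref{lem:M}, because here $\cP(M)=\frac12(M-M^\top)$.

For constant $v$, the sum telescopes to $M(v)=2v(I-Q)$, where $Q$ is the product of the projectors in the window. The term $2vI$ contributes $2\Im v$ to $X_k(v)$. The matrix $2vQ$ has rank at most one and norm at most $2|v|$, so it contributes at most $|v|$ in absolute value.
\end{proof}

\paragraph{Separating noise from signal.}
Let $n_t=\sigma_t-\bar\sigma_{t-1}$. Then $n_0=0$, $|n_t|\le2$ and $n_{t+1}=\beta n_t+\sigma_{t+1}-\sigma_t$. Extend the independent signs to negative times. Up to an exponentially decaying error, $n_t$ equals the stationary sequence $\sigma_t-b\sum_{j\ge1}\beta^{j-1}\sigma_{t-j}$. Write $\av(v_t)$ for the limit of $\frac1N\sum_{t=1}^Nv_t$, and $\underline{\av}$, $\overline{\av}$ for the lower and upper limits. By the ergodic theorem, almost surely,
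\begin{equation}\label{eq:av}
\begin{gathered}
\av(\sigma_t)=\av(n_t)=0,\qquad \av(n_t\sigma_t)=1,\qquad \av(n_t\sigma_{t-1})=-b,\\
\av(n_t^2)=\frac2{1+\beta},\qquad \av(n_tn_{t-1})=-\frac b{1+\beta}.
\end{gathered}
\end{equation}

\begin{lemma}[A priori bounds]\label{lem:prior}
Let $\phi=\eta|H|$. Suppose that $\phi\le b/4$ and that $J:=\sqrt m(\Lambda|\zeta|+\tau|H|)$ is below a suitable absolute constant. Then $x_t=O(J)$ and $|z_t-1|\le2\phi$ for all $t$. For $t\ge1$,
\begin{equation}\label{eq:w}
w_t=\frac{\Lambda(\zeta n_t+E_t)}{2(1+\ii x_{t-1})g_{t-1}},\qquad \Lambda E_t=O(\tau|H|),
\end{equation}
where $E_0=0$ and $E_{t+1}=\beta E_t-\eta H+O\bigl(\phi(|\zeta|+|x_t|+\phi/b)\bigr)$.
\end{lemma}

\begin{proof}
Define $E_t$ for $t\ge1$ by $\ty_{t-1}=bF_{t-1}(\zeta n_t+E_t)$. This gives the identity in \eqref{eq:w}. Since $y_t=F_t(g_{t+1}z_t-g_t)$, equation \eqref{eq:ema} becomes, with $z_{-1}=1$,
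\begin{equation}\label{eq:E}
E_{t+1}=\frac{\beta E_t}{z_{t-1}}+\beta\zeta n_t\Bigl(\frac1{z_{t-1}}-1\Bigr)+g_{t+1}(z_t-1).
\end{equation}
Suppose that $|x_t|\le1$ for $t<k$. For these $t$ we have $|z_t-1|\le2\phi\le b/2$, and so $|E_{t+1}|\le(1-b/2)|E_t|+O(\phi)$. Hence $E_t=O(\phi/b)$ for $t\le k$. As $\Lambda\phi/b=\tau|H|$, Lemma~\ref{lem:X} gives $x_k=O(J)$, which closes the induction. The last claim follows by inserting these bounds and \eqref{eq:z} into \eqref{eq:E}.
\end{proof}

\paragraph{The accumulated bias.}
The next proposition is the main construction. It does not assume \eqref{eq:small}.

\begin{proposition}[Noise-induced divergence]\label{prop:div}
There is an absolute constant $K>1$ such that, if $\tau>0$ and
\begin{equation}\label{eq:divcond}
\cB\ge K\mu\max\{1/L,\ m\eta,\ m\tau/\cB\},
\end{equation}
then the conclusion of Theorem~\ref{thm:wedge}(b) holds.
\end{proposition}

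\begin{proof}
Let $\delta\le1/4$ be a small absolute constant, fixed at the end, and let $K=31/\delta^5$. The constants in $O(\cdot)$ do not depend on $\delta$. Set
\[
a=\delta\min\Bigl\{\varrho,\frac1{\Lambda\sqrt m}\Bigr\},\quad
a'=\delta\min\Bigl\{\varrho,\frac1{(1+\Lambda)\sqrt m}\Bigr\},\quad
\alpha=\Lambda a,\quad \gamma=(1+\Lambda)a',
\]
and $D=m\alpha\gamma=\delta^2\cB$. The game is
\begin{equation}\label{eq:hard}
\zeta=a+\ii a',\qquad H=\mu+\ii\omega,\qquad \omega=30\mu/D .
\end{equation}
We have $|\zeta|\le\varrho$ and $|H|\le31\mu/D$. By \eqref{eq:divcond},
\[
|H|\le L,\qquad m\phi\le\delta,\qquad \tau|H|\le\delta\alpha\gamma,\qquad \phi=b\tau|H|/\Lambda\le\delta ba\gamma .
\]
We will also use
\[
a'\le a\le\delta,\qquad \alpha,\gamma\le\delta/\sqrt m,\qquad \Lambda a'\le\min\{\alpha,\gamma\},\qquad \alpha\gamma\le D\le\delta^2,\qquad \alpha D\le\delta^2\gamma .
\]

\emph{Step 1: the secant quotients.}
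Lemma~\ref{lem:prior} applies with $J=O(\delta)$. It gives
\begin{equation}\label{eq:w0}
x_t=O(\delta),\qquad w_t=\tfrac12\Lambda\zeta n_t+O(\delta\alpha)=O(\alpha).
\end{equation}
The identity $\zeta/g_t=(\zeta+\sigma_t|\zeta|^2)/|g_t|^2$ in \eqref{eq:w} gives the finer estimate
\begin{equation}\label{eq:imw}
\Im w_t=\frac{n_t}{2(1+x_{t-1}^2)}\Bigl(\frac{\Lambda a'}{|g_{t-1}|^2}-(1+O(\delta))\,\alpha x_{t-1}\Bigr)+O(\delta\alpha\gamma).
\end{equation}
Write $x_k=\Im w_k+R_k$, where $R_k$ is the sum in \eqref{eq:X} for $v=w$, and $w_0=R_0=0$.

\emph{Step 2: the turning angles.}
We prove by induction that $|\Delta_k|\le3\gamma$. Assume this for the indices $1,\dots,k-1$. For $t\le k$, each summand of $R_t$ is then $O(\alpha\gamma)$, so $R_t=O(D)$. By \eqref{eq:imw}, $|x_t|\le O(\Lambda a'+D)+O(\alpha)|x_{t-1}|$, and the last coefficient is at most $1/2$. Since $\alpha(\Lambda a'+D)=O(\delta\gamma)$, we obtain, for $t\le k$,
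\begin{equation}\label{eq:x1}
x_t=O(\Lambda a'+D),\qquad \Im w_t=\tfrac12\Lambda a'n_t+O(\delta\gamma).
\end{equation}
In passing from $R_{k-1}$ to $R_k$, at most one summand enters and at most one leaves. Each common summand acquires a factor $\cos\Delta_{k-1}$ and a rotation by $-\Delta_{k-1}$ inside the real part, so it changes by $O(\alpha\gamma^2)$. Hence $R_k-R_{k-1}=O(\alpha\gamma+\gamma D)=O(\delta\gamma)$, and
\[
x_k-x_{k-1}=\tfrac12\Lambda a'(n_k-n_{k-1})+O(\delta\gamma).
\]
Now take arguments in \eqref{eq:ratio}. We have $\arg g_t=\sigma_ta'(1+O(\delta))$ and $\arg z_{k-1}=O(\phi)=O(\delta\gamma)$. Also $\arctan x_k-\arctan x_{k-1}=(1+O(\delta))(x_k-x_{k-1})$. Therefore
\begin{equation}\label{eq:Delta}
\Delta_k=a'(\sigma_k-\sigma_{k-1})+\tfrac12\Lambda a'(n_k-n_{k-1})+O(\delta\gamma).
\end{equation}
Thus $|\Delta_k|\le2\gamma+O(\delta\gamma)\le3\gamma$, and \eqref{eq:x1}--\eqref{eq:Delta} hold at all times.

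\emph{Step 3: the stored pairs push outward.}
The products of cosines in \eqref{eq:X} equal $1-O(m\gamma^2)=1-O(\delta^2)$. Telescoping \eqref{eq:ratio} over the window and using $m\phi\le\delta$ gives $e_{t-1}/e_{k-1}=1+O(\delta)$. By \eqref{eq:w0} and \eqref{eq:Delta}, for $k>\ell$,
\[
R_k=\frac\alpha2\sum_{t=k-\ell}^{k-1}n_t\Bigl(a'(\sigma_t-\sigma_{t-1})+\tfrac12\Lambda a'(n_t-n_{t-1})\Bigr)+O(\delta D).
\]
By \eqref{eq:av}, both $n_t(\sigma_t-\sigma_{t-1})$ and $n_t(n_t-n_{t-1})$ have time average at least $1$. Since $\ell\ge m/2$, almost surely
\begin{equation}\label{eq:R}
\underline{\av}(R_k)\ge\tfrac14\ell\alpha\gamma-O(\delta D)\ge\tfrac18D-O(\delta D).
\end{equation}

\emph{Step 4: the remaining terms do not cancel this.}
Let $\nu=1/(1+|\zeta|^2)$, so that $|g_t|^{-2}=\nu-2a\sigma_t(1+O(\delta))$. By \eqref{eq:x1} and $R_t=O(D)$,
\[
\Lambda a'x_{k-1}^2=O(\delta D),\qquad \alpha x_{k-1}=\tfrac12\alpha\Lambda a'n_{k-1}+O(\delta D).
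\]
Hence \eqref{eq:imw} becomes
\[
\Im w_k=\tfrac12\nu\Lambda a'n_k-\alpha a'n_k\sigma_{k-1}-\tfrac14\alpha\Lambda a'n_kn_{k-1}+O(\delta D).
\]
In particular $x_k=\frac12\nu\Lambda a'n_k+O(D)$, and so
\[
a\sigma_kx_k=\tfrac12\nu\alpha a'n_k\sigma_k+O(\delta D).
\]
By \eqref{eq:av}, every explicit term on the right of the last two displays, taken with its sign, has a nonnegative time average. Put
\[
P_k:=\Im\bigl((1+\ii x_k)g_k\bigr)=R_k+\Im w_k+a\sigma_kx_k+a'\sigma_k .
\]
With \eqref{eq:R}, we get $\underline{\av}(P_k)\ge D/10$ almost surely if $\delta$ is small enough.

\emph{Step 5: growth.}
Since $\mu/\omega\le\delta$, we have $z_k-1=-\ii\eta\omega(1+O(\delta))$, with $\eta\omega\le\delta$. Consider the expansion
\[
\log|z_k|=\Re(z_k-1)-\tfrac12\Re\bigl((z_k-1)^2\bigr)+O(\eta^3\omega^3).
\]
For small $\delta$, the quadratic term is positive and dominates the remainder. Hence $\log|z_k|\ge\Re(z_k-1)\ge\eta\omega P_k-2\eta\mu$. We conclude that $\underline{\av}(\log|z_k|)\ge\eta(\omega D/10-2\mu)=\eta\mu$ almost surely.
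\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wedge}(b)]
Take $C_0=K$. If $\kappa\cB\ge K$, then \eqref{eq:small} gives $m\eta\le1/L$ and $m\tau/\cB\le1/L$. So \eqref{eq:divcond} holds.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rect}]
Take $L=C_0\mu$ and $\Lambda=\max\{1/u,120/\delta\}$, so that $\cB=1$. Along the ray $\tau=\Lambda\eta/b$, the game \eqref{eq:hard} does not depend on $\eta$, and \eqref{eq:small} holds for all small $\eta$. This proves (ii). For (i), we have $a'\omega\le30\mu/(\delta\Lambda)\le\mu/4$. Hence $\Re H_\sigma\ge(1-a)\mu-a'\omega\ge\mu/2$.
\end{proof}

\section{Planar games: the optimal rate}

Replacing $(F,\eta,\tau)$ by $(F/L,\eta L,\tau L)$, we assume $L=1$ and $\mu=1/\kappa$. In this appendix the constants in $O(\cdot)$ may depend on $\ell$. They do not depend on $\epsilon=\epsilon(\ell)>0$, which is chosen sufficiently small.

\paragraph{Divergence without noise.}
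We first exclude corrections that are too weak, too heavily averaged, or too strong.

\begin{lemma}[Three noise-free obstructions]\label{lem:det}
Let $\eta\le2$ and $\mu\le\epsilon^3\eta$. On the planar game $H=\mu+\ii\epsilon$, $\zeta=0$, the iterates diverge exponentially from every $\theta^0\ne0$ in each of these cases:
\[
\text{(i) }\tau\le\epsilon\eta;\qquad
\text{(ii) }\tau\le1\text{ and }b^2\tau\le\epsilon^3\eta^3;\qquad
\text{(iii) }b\eta\tau\ge\epsilon^{-3}.
\]
\end{lemma}

\begin{proof}
Put $\lambda=\epsilon\eta\le2\epsilon$. Then $H=\ii\epsilon(1+O(\epsilon))$ and $\eta\mu\le\epsilon\lambda^2$. By \eqref{eq:z},
\begin{equation}\label{eq:mod}
|z_k|^2=1-2\eta\mu+2\lambda x_k+\eta^2|H|^2(1+x_k^2)\ge1+2\lambda x_k+\tfrac12\lambda^2 .
\end{equation}
Also $\ty_t=bH\sum_{j\le t}\beta^{t-j}s_j$.

(i) Suppose that $|x_t|\le\lambda/8$ for $t<k$. Then $|z_t|^2\ge1+\lambda^2/4$, so $|s_j|\le2|s_t|$ for $j\le t<k$. Hence $|w_{t+1}|\le\tau|H|\le2\epsilon\lambda$, and Lemma~\ref{lem:X} gives $|x_k|\le2m\epsilon\lambda\le\lambda/8$. By induction, $|z_k|^2\ge1+\lambda^2/4$ for all $k$.

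(ii) The hypotheses give
\[
\Lambda^2\le\epsilon^2\lambda,\qquad \Lambda\le\epsilon,\qquad \Lambda b\le\epsilon\lambda^2,\qquad \Lambda\lambda\le\epsilon b .
\]
Let $q_t=\bar F_t/F_t$. By \eqref{eq:parts},
\[
q_0=1,\qquad q_{t+1}=\frac{\beta q_t}{z_t}+b,\qquad w_{t+1}=\frac{\Lambda(z_t-q_t)}{2(1+\ii x_t)}.
\]
We claim that $|q_t|\le2$ and $|x_t|\le2m\Lambda$ for all $t$. If this holds up to time $k$, then $|z_t|\le2$ and $|w_{t+1}|\le2\Lambda$ for $t\le k$, so $|x_{k+1}|\le2m\Lambda$. By \eqref{eq:mod}, $|z_k|^2\ge1-4m\epsilon b$, so $|z_k|\ge1-b/2$. Hence $|q_{k+1}|\le2(1-b/2)+b=2$, which proves the claim.

Now \eqref{eq:ratio} gives $\Delta_t=O(\Lambda+\lambda)$, and \eqref{eq:X} gives $x_k=-\frac\Lambda2\Im q_{k-1}+O(\Lambda^2+\Lambda\lambda)$. Multiplying the recursion for $q_t$ by $z_t$ yields
\[
\eta Hq_{t+1}=q_{t+1}-q_t+O(b+\lambda\Lambda).
\]
The differences telescope, so all limit points of the time averages of $q_t$ are $O(b/\lambda+\Lambda)$. Those of $x_k$ are therefore $O(\Lambda b/\lambda+\Lambda^2+\Lambda\lambda)=O(\epsilon\lambda)$. By \eqref{eq:mod},
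\[
\log|z_k|^2\ge2\lambda x_k+\tfrac12\lambda^2-O(\epsilon^2\lambda^2).
\]
Thus $\underline{\av}(\log|z_k|^2)\ge\lambda^2/4$.

(iii) Put $Z=\epsilon b\tau$, so that $\lambda Z\ge1/\epsilon$. We claim that $|x_k|\ge Z/4$ and $|s_k|\ge|s_{k-1}|/(8\epsilon)$ for all $k\ge1$. Assume this for the indices $1,\dots,k-1$. For $t<k$ we then have $\ty_t=bHs_t(1+O(\epsilon))$, so $w_{t+1}=-\frac\ii2Z(1+O(\epsilon))$. Lemma~\ref{lem:X} gives $|x_k+Z|\le(\frac12+O(\epsilon))Z$, and hence $|x_k|\ge Z/4$. By \eqref{eq:ratio},
\[
\frac{s_k}{s_{k-1}}=(1+\ii x_k)\Bigl(\frac1{1+\ii x_{k-1}}-\eta H\Bigr).
\]
The last factor has modulus at least $1/2$ if $k=1$, and at least $\lambda-4/Z$ otherwise. Both bounds are at least $\lambda/2$, which proves the claim. Finally, $|z_k|\ge\lambda Z/4-1\ge2$ for $k\ge1$.
\end{proof}

\paragraph{Upper bounds on the rate.}
For stepsizes that would give a faster rate, every parameter choice that escapes Lemma~\ref{lem:det} falls under Proposition~\ref{prop:div}.

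\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:rate}]
Suppose that $\cR(\eta,\tau,\beta)>0$. If $H$ is real and $\zeta=0$, then by induction all $s_t$ and $\ty_t$ are real multiples of $\theta^0$. So $M_k$ is symmetric and $\theta^k=(1-\eta H)^k\theta^0$. The choice $H=1$ forces $\eta\le2$. Since $\mu\le1/4$, the choice $H=\mu$ then gives
\begin{equation}\label{eq:cap}
\cR\le-\log(1-\eta\mu)\le2\eta\mu\le4\mu .
\end{equation}
By \eqref{eq:B}, $\cB\ge\min\{1,\Lambda\varrho^2\}$. By Proposition~\ref{prop:div}, we reach a contradiction if $\tau>0$ and
\begin{equation}\label{eq:contra}
\cB\ge2Km\mu\qquad\text{and}\qquad \cB^2/\tau\ge Km\mu .
\end{equation}
Let $C'=2Km\epsilon^{-3}$, and take $C\ge C'$.

(a) Suppose that $\tau\le1$ and $\eta>C'\varrho^{-4}\mu$. Lemma~\ref{lem:det}(i) and (ii) give $\tau>\epsilon\eta$ and $\Lambda^2/\tau=b^2\tau/\eta^2>\epsilon^3\eta$. Therefore
\[
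\cB^2/\tau\ge\min\{1,\epsilon^3\varrho^4\eta\}=\epsilon^3\varrho^4\eta\ge\epsilon^3C'\mu,
\qquad
\cB\ge\sqrt{\epsilon^3\varrho^4\eta\tau}\ge\epsilon^2\varrho^2\eta\ge\epsilon^2C'\mu .
\]
This implies \eqref{eq:contra}. Hence $\eta\le C'\varrho^{-4}\mu$, and \eqref{eq:cap} gives $\cR\le\min\{4/\kappa,\,2C'/(\varrho^4\kappa^2)\}$.

(b) Suppose that $b\varrho^2\ge C'\sqrt\mu$ and $\eta>C'\mu/b$. Lemma~\ref{lem:det}(i) and (iii) give $\tau>\epsilon\eta$ and $1/\tau>\epsilon^3b\eta>\epsilon^3C'\mu$. The first inequality yields $\Lambda>\epsilon b$ and $\Lambda^2/\tau>\epsilon b^2/2$. Therefore
\[
\cB^2/\tau\ge\min\{\epsilon^3C'\mu,\ \tfrac12\epsilon C'^2\mu\},\qquad \cB\ge\epsilon b\varrho^2\ge\epsilon C'\mu .
\]
This again implies \eqref{eq:contra}. Hence $\eta\le C'\mu/b$ and $\cR\le2C'/(b\kappa^2)$.
\end{proof}

\paragraph{Parameters that attain the bounds.}
It remains to exhibit parameters that work on all planar games at once.

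\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:rate}]
For $\tau=0$ and $\eta=\mu/2$, the $z_k$ are independent and identically distributed, with
\[
\E|z_k|^2\le1-2\eta\mu+2\eta^2=1-\mu^2/2 .
\]
The law of large numbers and Jensen's inequality give $\cR\ge\mu^2/4$. This proves the lower bound in (b), and the one in (a) when $\varrho>\epsilon$.

Now let $\varrho\le\epsilon$ and choose
\[
\eta=\epsilon^4\min\{1,\mu\varrho^{-4}\},\qquad \tau=b=\eta/\epsilon,\qquad\text{so that}\quad \Lambda=\eta/\epsilon^2\le\epsilon^2 .
\]
Consider any planar game, and write $H=p+\ii\omega$. We have $\phi=\epsilon\tau|H|\le\epsilon b$, so Lemma~\ref{lem:prior} applies. It gives $x_t=O(\Lambda\varrho+\tau|H|)$ and $E_{t+1}=\beta E_t-\eta H(1+O(\epsilon))$. Hence $\Lambda E_t=-\tau H(1+O(\epsilon))$ for all large $t$. For such $t$, \eqref{eq:w} splits as $w_t=w_t'+w_t''$, where
\[
w_t'=\tfrac12\Lambda\zeta n_t+O\bigl(\Lambda\varrho(\varrho+\tau|H|)\bigr),\qquad
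w_t''=-\tfrac12\tau H(1+O(\epsilon)).
\]
By \eqref{eq:ratio}, $\Delta_t=O(\varrho+\tau|H|)$. For large $k$, formula \eqref{eq:X} and Lemma~\ref{lem:X} therefore give
\[
X_k(w')=\tfrac12\Lambda n_k\Im\zeta+O(\Lambda\varrho^2+\epsilon\tau|H|),\qquad
|X_k(w'')+\tau\omega|\le\bigl(\tfrac12+O(\epsilon)\bigr)\tau|H| .
\]
From $\log|z_k|\le\Re(z_k-1)+\frac12|z_k-1|^2$ and \eqref{eq:z},
\[
\eta^{-1}\log|z_k|\le-p+\omega x_k-\sigma_k\Re(H\zeta)+O\bigl(\Lambda\varrho^2|H|+\epsilon\tau|H|^2\bigr).
\]
We insert $x_k=X_k(w')+X_k(w'')$ and average. Using \eqref{eq:av}, $\omega^2=|H|^2-p^2$ and $\tau p\le1/2$, we get, almost surely,
\[
\eta^{-1}\,\overline{\av}(\log|z_k|)\le-\frac p2-\frac\tau4|H|^2+O(\Lambda\varrho^2|H|)\le-\frac\mu2+O\Bigl(\frac{\Lambda^2\varrho^4}{\tau}\Bigr).
\]
Since $\Lambda^2\varrho^4/\tau=\eta\varrho^4/\epsilon^3\le\epsilon\mu$, we obtain $\cR\ge\eta\mu/4$. This completes (a).

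For (c), let $\varrho\le\epsilon$, $\beta=0$, $\eta=\epsilon^4$ and $\tau=\epsilon^3$. Same-batch differences give
\[
w_{t+1}=-\tfrac12\tau Hg_t=-\tfrac12\tau H(1+O(\epsilon)),
\]
so $x_k=O(\tau|H|)$ by Lemma~\ref{lem:X}. The preceding computation applies with $w'=0$ and without the terms containing $\Lambda$. It gives $\cR\ge\eta\mu/2=\epsilon^4/(2\kappa)$.
\end{proof}

\end{document}
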